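\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\KV}{\hat\theta_{2p}}
\newcommand{\X}{\hat\Theta_{2p}}

\title{A short proof of the Chu--Cortinovis variance bound\\
for randomized Schatten norm estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kong--Valiant estimator approximates a Schatten norm of even order from one
Gaussian sketch of a matrix. Chu and Cortinovis bounded its variance in terms of
the singular values alone. We give a short, self-contained proof of their
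theorem, in a stronger form. The joint moment of two cycles with $r$ common
vertices is a sum of $3^r$ products of traces. For $r\ge2$, each product has at
most $r$ factors, and one elementary inequality bounds them all. The first- and
second-order estimates of the variance follow in a few lines.
\end{abstract}

\section{Introduction}

Let $A\in\mathbb R^{m\times n}$ have singular values $\sigma_1,\sigma_2,\dots$,
and let $p$ be a positive integer. The quantity to be estimated is
\[
  \|A\|_{2p}^{2p}=\sum_t\sigma_t^{2p}=\tr\bigl((A^TA)^p\bigr).
\]
If $A$ and $A^T$ can be applied to vectors repeatedly, stochastic trace
estimation~\cite{Hutchinson} is available. Here the only datum is a sketch
$Y=A\Omega$, where $\Omega\in\mathbb R^{n\times k}$ has independent standard
Gaussian entries and $k\ge p$.

Unbiased estimators for this setting go back to Li, Nguyen, and
Woodruff~\cite{LNW}. Kong and Valiant~\cite{KV} found one that is cheap to
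evaluate. With $Z=Y^TY$, and with $T$ obtained from $Z$ by zeroing the entries
on and below the diagonal, it is
\begin{equation}\label{eq:estimator}
  \KV=\binom kp^{-1}\X,\qquad \X=\tr(T^{p-1}Z).
\end{equation}
Their variance bound covers non-Gaussian sketches too, but it involves $n$ and
a factor $2^{12p}p^{6p}$.

Two later analyses are specific to Gaussian sketches. Chu and
Cortinovis~\cite{CC} proved a bound that involves only $k$, $p$, and Schatten
norms of $A$. They expand $\X^2$ into monomials, encode the monomials as
colorings of two circles, classify the colorings with nonzero mean, and estimate
these separately for one, two, and more colors. Horesh, Kalantzis, Lu, and
Nowicki~\cite{HKLN} instead integrate out the columns of $\Omega$ one at a time,
using the Gaussian fourth-moment identity. This leads to two coupled recursions,
which they unroll with an algebra of words to obtain a representation of the
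variance and a bound that depends on $n$.

\paragraph{Contributions.}
We prove the main bound of~\cite{CC} without classifying colorings or solving
recursions. Applying the fourth-moment identity to all columns at once gives
$3^r$ terms for two cycles that share $r$ vertices. The point is that, for
$r\ge3$, \emph{these terms need not be identified}. Each arises by gluing $2r$
arcs into circuits, and no arc can close up by itself, so there are at most $r$
circuits. This already gives a smaller bound than the one in~\cite{CC}.

The tools are classical, and we prove what we use. The expansion in
Lemma~\ref{lem:pairings} is a case of the Isserlis--Wick
formula~\cite{Isserlis}; its reading in terms of circuits appears, for the
standard inner product, in Moore and Russell~\cite{MR}. Grouping pairs of index
sets by their overlap goes back to Hoeffding~\cite{Hoeffding} and is done in
both~\cite{CC} and~\cite{HKLN}. From~\cite{CC} we take the cutting of cycles into
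arcs and the idea of comparing products of Schatten norms:
Lemma~\ref{lem:traces} is a variant of their Lemma~15 and rests on Chebyshev's
sum inequality.

\paragraph{Outline.}
Section~\ref{sec:notation} writes the estimator as a sum over cycles.
Section~\ref{sec:variance} states and proves the variance bounds.
Section~\ref{sec:examples} tests them on two exactly solvable examples, and
Section~\ref{sec:discussion} comments on the scope of the argument.

\section{Notation and the estimator $\KV$}\label{sec:notation}

Let $S=A^TA$ and let $\omega_1,\dots,\omega_k$ be the columns of $\Omega$, so
that $Z_{ij}=\omega_i^TS\omega_j$. For $d\ge1$ and $1\le\ell\le p$, put
\[
  s_d=\tr(S^d)=\|A\|_{2d}^{2d},\qquad
  \mu_\ell=s_2^{\ell-1}s_{2p-2(\ell-1)}
  =\|A\|_4^{4(\ell-1)}\|A\|_{4p-4(\ell-1)}^{4p-4(\ell-1)}.
\]

The letters $I,J$ denote $p$-element subsets of $[k]=\{1,\dots,k\}$. The
\emph{cycle} of $I=\{i_1<\dots<i_p\}$ has the $p$ edges
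$i_1i_2,\,i_2i_3,\dots,\,i_pi_1$; it is a loop if $p=1$ and a double edge if
$p=2$. Since $T_{ij}$ equals $Z_{ij}$ for $i<j$ and vanishes otherwise, writing
out the trace in~\eqref{eq:estimator} gives
\begin{equation}\label{eq:cycles}
  \X=\sum_IZ_I,\qquad Z_I=Z_{i_1i_2}Z_{i_2i_3}\cdots Z_{i_pi_1}.
\end{equation}
The number of ordered pairs $(I,J)$ with $|I\cap J|=r$ is
\[
  N_r=\binom{k}{2p-r}\binom{2p-r}{p}\binom pr,
\]
as one sees by choosing first $I\cup J$, then $I$, then $I\cap J$. Thus
$P_r=N_r/\binom kp^2$ is the probability that $|I\cap J|=r$ when $I$ and $J$ are
independent and uniformly random.

\section{Variance bounds for $\KV$}\label{sec:variance}

The statements are collected in Section~\ref{sec:main} and proved in
Section~\ref{sec:proofs}. When $p=1$, terms carrying a factor $N_2$ or $p-1$
are omitted.

\subsection{Main results}\label{sec:main}

We begin with the leading behavior for large $k$.

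\begin{theorem}[{\cite[Theorem 2]{CC}}]\label{thm:first}
We have
\[
  \var(\KV)=\frac{2p^2}{k}\|A\|_{4p}^{4p}+\calO\Bigl(\frac1{k^2}\Bigr).
\]
The implied constant can be taken to be $C_p\|A\|_4^{4p}$, with $C_p$ depending
only on $p$.
\end{theorem}

The main theorem is a bound valid for every $k\ge p$.
Inequality~\eqref{eq:main} is \cite[Theorem~3]{CC}, and the last sentence of the
statement is the strengthening that our proof provides.

\begin{theorem}\label{thm:main}
Let $c(r,1)=3^r$, $c(r,2)=3^{r-2}(2^{r+1}-1)$, and $c(r,\ell)=3^{r-\ell}\ell^r$
for $\ell\ge3$. Then
\begin{equation}\label{eq:main}
\begin{split}
  \var(\X)\le{}&-\binom kp^2\|A\|_{2p}^{4p}+N_0\|A\|_{2p}^{4p}
     +N_1\Bigl(\|A\|_{2p}^{4p}+2\|A\|_{4p}^{4p}\Bigr)\\
   &+N_2\Bigl(6\|A\|_{4p}^{4p}+3\|A\|_4^4\|A\|_{4p-4}^{4p-4}\Bigr)
     +\sum_{r=3}^pN_r\sum_{\ell=1}^rc(r,\ell)\,\mu_\ell .
\end{split}
\end{equation}
The inequality remains true when the sum over $\ell$ is replaced by the single
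term $3^r\mu_r$.
\end{theorem}

\begin{corollary}[{\cite[Corollary 4]{CC}}]\label{cor:second}
With an implied constant as in Theorem~\ref{thm:first},
\begin{align*}
  \var(\KV)\le{}&\frac{2p^2}{k}\|A\|_{4p}^{4p}\\
  &+\frac{p^2(p-1)^2}{k^2}\Bigl(\|A\|_{4p}^{4p}
   +\frac32\|A\|_4^4\|A\|_{4p-4}^{4p-4}-\frac12\|A\|_{2p}^{4p}\Bigr)
   +\calO\Bigl(\frac1{k^3}\Bigr).
\end{align*}
\end{corollary}

\begin{remark}[The two forms of Theorem~\ref{thm:main}]\label{rem:compare}
For $r\ge3$ we have $3^r\le r^r=c(r,r)$. So $3^r\mu_r$ is at most the last of
the $r$ nonnegative terms that it replaces, and the second form of the theorem
implies the first.
\end{remark}

\subsection{Proofs of the main results}\label{sec:proofs}

Section~\ref{sec:tools} supplies one identity and one inequality.
Theorem~\ref{thm:main} is proved in Section~\ref{sec:bound}, and the two
expansions in Section~\ref{sec:expansions}.

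\subsubsection{Circuits and products of traces}\label{sec:tools}

Let $G$ be a multigraph on a subset of $[k]$ in which every vertex has degree
$2$ or $4$. Each edge, including a loop, has two ends. A \emph{pairing} of $G$
splits the edge ends at each vertex into pairs. There is one way to do so at a
vertex of degree $2$, and there are three at a vertex of degree $4$. Gluing
paired ends together partitions the edges into closed walks, the
\emph{circuits} of the pairing. We write $|C|$ for the number of edges of a
circuit $C$.

\begin{lemma}\label{lem:pairings}
For every such $G$,
\[
  \E\prod_{\text{edges }ij}Z_{ij}
  =\sum_{\text{pairings }\pi}\ \prod_{\text{circuits $C$ of $\pi$}}s_{|C|}.
\]
\end{lemma}

\begin{proof}
A standard Gaussian vector $x$ satisfies
\begin{equation}\label{eq:moments}
  \E[x_ax_b]=\delta_{ab},\qquad
  \E[x_ax_bx_cx_d]
  =\delta_{ab}\delta_{cd}+\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}.
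\end{equation}
Indeed, both sides of the second identity are $3$ if all indices agree, $1$ if
two values occur twice each, and $0$ otherwise.

Expand each factor as $Z_{ij}=\sum_{a,b}(\omega_i)_aS_{ab}(\omega_j)_b$, so that
every edge end carries its own summation index. By independence, the expectation
of each term factors over the vertices. Apply~\eqref{eq:moments} at every vertex
and multiply out. This gives one sum for each pairing, in which paired ends are
forced to carry the same index. That sum factors over the circuits. As $S$ is
symmetric, a circuit with $d$ edges contributes
$\sum_{a_1,\dots,a_d}S_{a_1a_2}S_{a_2a_3}\cdots S_{a_da_1}=s_d$.
\end{proof}

\begin{lemma}\label{lem:traces}
If $d_1,\dots,d_\ell\ge2$ are integers with sum $2p$, then
$s_{d_1}\cdots s_{d_\ell}\le\mu_\ell$. Moreover, $\mu_1\le\dots\le\mu_p$.
\end{lemma}

\begin{proof}
Let $\lambda_t$ run over the positive eigenvalues of $S$, with multiplicity.
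For $a,b\ge2$,
\[
  s_2s_{a+b-2}-s_as_b=\sum_{t<u}\lambda_t^2\lambda_u^2
  \bigl(\lambda_t^{a-2}-\lambda_u^{a-2}\bigr)
  \bigl(\lambda_t^{b-2}-\lambda_u^{b-2}\bigr)\ge0 .
\]
Using this $\ell-1$ times proves the first claim. The second follows from
$s_{d+2}\le s_2s_d$, which holds because $\lambda_t^2\le s_2$ for every $t$.
\end{proof}

\subsubsection{The upper bound}\label{sec:bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:pairings} for a single cycle gives $\E[Z_I]=s_p$. Hence,
by~\eqref{eq:cycles},
\begin{equation}\label{eq:var}
  \var(\X)=-\binom kp^2s_p^2+\sum_{I,J}\E[Z_IZ_J].
\end{equation}
Fix $I,J$ with $|I\cap J|=r$, and apply Lemma~\ref{lem:pairings} to the union of
their cycles, keeping all $2p$ edges. The $r$ shared vertices have degree $4$
and the others have degree $2$, so there are $3^r$ pairings.

If $r=0$, the circuits are the two cycles. If $r=1$, one pairing keeps the
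cycles apart and the other two merge them into one circuit. Thus
\begin{equation}\label{eq:r01}
  \E[Z_IZ_J]=s_p^2+2r\,s_{2p}\qquad(r\le1).
\end{equation}

If $r\ge2$, the shared vertices cut the two cycles into $2r$ paths, called
\emph{arcs}, and every circuit consists of whole arcs. The two ends of an arc
lie at different vertices, so a circuit contains at least two arcs. Every
pairing therefore has at most $r$ circuits, each with at least two edges. By
Lemma~\ref{lem:traces} it contributes at most $\mu_r$, and so
\begin{equation}\label{eq:rlarge}
  \E[Z_IZ_J]\le3^r\mu_r\qquad(r\ge2).
\end{equation}

For $r=2$ we refine this. All four arcs join the same two vertices, and at each
of these a pairing selects one of the three splittings of the arcs into two
pairs. Equal selections ($3$ cases) give two circuits, and different selections
($6$ cases) give one. By Lemma~\ref{lem:traces},
\begin{equation}\label{eq:r2}
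  \E[Z_IZ_J]\le6\mu_1+3\mu_2=6s_{2p}+3s_2s_{2p-2}\qquad(r=2).
\end{equation}

There are $N_r$ pairs with overlap $r$. Substituting
\eqref{eq:r01}--\eqref{eq:r2} into~\eqref{eq:var} gives the second form of the
theorem, and Remark~\ref{rem:compare} gives~\eqref{eq:main}.
\end{proof}

\subsubsection{First- and second-order analysis}\label{sec:expansions}

\begin{proof}[Proof of Theorem~\ref{thm:first} and Corollary~\ref{cor:second}]
For independent uniform $I$ and $J$, each element of $[k]$ lies in $I\cap J$
with probability $(p/k)^2$, so $|I\cap J|$ has mean $p^2/k$. We can therefore
rewrite~\eqref{eq:var} as
\[
  \var(\KV)=\frac{2p^2}{k}s_{2p}+\binom kp^{-2}\sum_{I,J}\Delta_{IJ},
  \qquad \Delta_{IJ}=\E[Z_IZ_J]-s_p^2-2|I\cap J|\,s_{2p}.
\]
By~\eqref{eq:r01}, $\Delta_{IJ}=0$ when $|I\cap J|\le1$. This settles $p=1$, so
let $p\ge2$. For the remaining pairs, \eqref{eq:rlarge} and the two lemmas give
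\[
  0\le\E[Z_IZ_J]\le3^p\mu_p,\qquad
  0\le s_p^2+2|I\cap J|\,s_{2p}\le(1+2p)\mu_p,
\]
whence $|\Delta_{IJ}|\le3^p\mu_p=3^p\|A\|_4^{4p}$. Since $N_r$ is a polynomial
in $k$ of degree $2p-r$, we have $P_r=\calO(k^{-r})$, with a constant depending
only on $p$. The pairs with $|I\cap J|\ge2$ thus contribute $\calO(k^{-2})$,
which proves Theorem~\ref{thm:first}.

Likewise, the pairs with $|I\cap J|\ge3$ contribute $\calO(k^{-3})$.
By~\eqref{eq:r2}, those with $|I\cap J|=2$ contribute at most
$P_2\,(2s_{2p}+3s_2s_{2p-2}-s_p^2)$, where the bracket is at most $5\mu_p$ in
absolute value. The leading coefficients of $N_2$ and $\binom kp^2$ give
$P_2=\frac{p^2(p-1)^2}{2k^2}+\calO(k^{-3})$, and Corollary~\ref{cor:second}
follows.
\end{proof}

\section{Examples}\label{sec:examples}

The following exact computations show how much the bound~\eqref{eq:rlarge}
gives away. They are not used in the proofs above.

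\begin{example}[Rank one]
If $A$ has rank one and norm one, then every $s_d$ equals $1$, and
$\E[Z_IZ_J]=3^r$ by Lemma~\ref{lem:pairings}. The second form of
Theorem~\ref{thm:main} is then an equality, so the constant $3^r$ cannot be
lowered. For $r=3$ and $r=4$, the exact values are $27$ and $81$, whereas
$\sum_\ell c(r,\ell)$ equals $99$ and $859$.
\end{example}

\begin{example}[Identity matrix]
If $A$ is the $n\times n$ identity, a pairing with $\ell$ circuits contributes
$n^\ell$. Let $r\ge2$. Both cycles visit the shared vertices in increasing
order, so the arcs form a ring with two strands. At a shared vertex, one choice
glues the two incoming arcs to each other and turns the strands back, while the
other two let them pass. If exactly $\ell\ge1$ vertices turn back, the ring
falls into $\ell$ circuits; this happens for $\binom r\ell2^{r-\ell}$ pairings.
The remaining $2^r$ pairings have one or two circuits, in equal numbers, because
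switching between the two passing choices at one vertex exchanges these
outcomes. Hence
\[
  \E[Z_IZ_J]=(n+2)^r-2^r+2^{r-1}n(n+1)\ge n^r .
\]
The bound $3^r\mu_r=(3n)^r$ therefore has the correct order in $n$.
\end{example}

\section{Discussion}\label{sec:discussion}

The bound of Chu and Cortinovis comes down to two counts: there are $3^r$
pairings, and for $r\ge2$ none has more than $r$ circuits. The proof uses only
the independence of the columns of $\Omega$ and the moments~\eqref{eq:moments}.
It therefore applies unchanged to sketches with independent entries of mean $0$,
variance $1$, and fourth moment $3$. Nor does Section~\ref{sec:proofs} use the
increasing order of the cycles, so the same bounds hold if each set $I$
in~\eqref{eq:cycles} is given an arbitrary fixed cyclic order.

\end{document}
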